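\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\Large \textbf{Repeated Observations Can Eliminate Expected Arbitrage}}

\vspace{.2cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A coalition of experts has an \emph{expected arbitrage} opportunity if it can misreport so that no member expects the coalition's total reward to fall and some member expects it to rise. Neyman and Roughgarden (2022) asked whether a strictly proper contract function can rule this out. We show that it can, for any number $m$ of experts and any finite number of outcomes, provided that forecasts are scored on $2m$ observations that the experts regard as i.i.d. Our contract function is deterministic and bounded, and every misreport by every coalition strictly lowers the expected total in the opinion of some member. With unbounded rewards, one observation suffices for Poisson forecasts and for Gaussian forecasts with known covariance. For $T$ different independent questions, we give a strictly proper contract function under which any misreport that no member expects to lose from has total squared error at most $m^{O(m)}$, regardless of $T$. By contrast, applying a fixed contract function question by question always permits error of order $T$. Our rewards are discontinuous in the reports, and we do not settle the case of one observation with unrestricted beliefs.
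\end{abstract}

\section{Introduction}
Consider a manufacturer (the \emph{principal}) who asks two engineers how likely a new part is to fail a stress test. If she pays each of them with Brier's quadratic scoring rule \cite{brier}, then neither can gain by lying alone. Together they can. With beliefs of 20\% and 80\%, honest reports earn a total of $0.64$ whether or not the part fails, while two reports of 50\% earn a total of $1$. The principal pays more, and she leaves with the false impression that her engineers agree.

Such a riskless joint misreport is called \emph{arbitrage} \cite{french,cs}. Neyman and Roughgarden \cite{nr} showed that it can be prevented by a \emph{contract function}, which lets each expert's reward depend on everyone's reports. As they observed, however, their solution leaves a simple manipulation available. Three or more experts who all believe that an event has probability $1/2$ raise their expected rewards by declaring it certain. This lie is not riskless, but the experts were assumed to maximize expected reward in the first place.

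Neyman and Roughgarden therefore proposed a stronger requirement. There should be no misreport that weakly raises the coalition's expected total by the belief of every member, and strictly by the belief of one. They asked whether strict properness is compatible with this freedom from \emph{expected arbitrage}. The difficulty is that experts who disagree have something to trade. Moving one's report slightly toward a colleague's belief typically costs a second-order amount in one's own opinion, and gains a first-order amount in the colleague's.

We show that the principal can block every such trade if she sees more than one outcome, as our manufacturer does when she tests a batch of parts. Our results hold for any number $m$ of experts and for coalitions of every size.

\begin{itemize}
\item \textbf{Repeated observations (Theorem~\ref{thm:main}).} Given $2m$ i.i.d.\ observations, there is a contract function with rewards in $[0,1]$ under which \emph{every} misreport strictly lowers the coalition's expected total according to some member. In particular it is strictly proper, arbitrage-free, and free of expected arbitrage. The number of observations does not depend on the number of possible outcomes. For Poisson forecasts, or Gaussian forecasts with known covariance, one observation is enough if rewards may be unbounded (Corollary~\ref{cor:one}).

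\item \textbf{Many questions (Theorem~\ref{thm:many}).} Suppose instead that the experts forecast $T$ different independent questions, each resolved once. There is a strictly proper contract function under which an honest expert expects exactly their usual quadratic score, and a misreport that no member expects to lose from changes each expert's forecasts by total squared distance at most $m^{O(m)}$. For fixed $m$, the mean squared error per question is thus $O(1/T)$.

\item \textbf{Question-by-question rewards (Theorem~\ref{thm:separate}).} If the principal applies the same single-question contract function to every question and adds the results, then for some beliefs two experts can distort a constant fraction of the questions without either expecting to lose.
\end{itemize}

The positive results rely on the stated restrictions on beliefs. They use rewards that are discontinuous in the reports, and their constants deteriorate quickly with $m$. We do not resolve the question of \cite{nr} for a single observation with unrestricted beliefs.

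\section{Related Work}
French \cite{french} noticed that experts paid by a scoring rule can profit from reporting jointly, and Chun and Shachter \cite{cs} studied the phenomenon for general contract functions. Freeman et al.\ \cite{fppw} prevented arbitrage when reports are bounded away from $0$ and $1$, and also under a relaxation of strict properness. Neyman and Roughgarden \cite{nr} removed both caveats. Their construction leaves a coalition indifferent among all reports with the same average, so disagreement can be hidden at no cost. Theorem~\ref{thm:main} excludes even such neutral misreports.

The closest work on expected arbitrage is that of Edwards \cite{edwards}. He proposes arranging the experts in random pairs or a random ring after they report, and paying each expert their quadratic score minus a neighbor's. He leaves deterministic mechanisms open. These proposals do not meet the definition used here if expectations include the mechanism's randomness. Averaged over a random ring, a coalition $C$ receives $(m-\abs{C})/(m-1)$ times the sum of its own quadratic scores, plus a term that it cannot affect. Disagreeing members therefore still gain by averaging their reports whenever $\abs{C}<m$. A \emph{fixed} ring is free of expected arbitrage when $m\le 3$, because each coalition's total then depends on at most one member's report.

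Casalaina-Martin et al.\ \cite{cfmw} studied elicitation with several i.i.d.\ observations, for a single expert. Like them, we use the classical fact that polynomials in a distribution have unbiased estimators \cite{halmos}. Linking many decisions in order to relax incentive constraints is an idea of Jackson and Sonnenschein \cite{js}. Their mechanisms use a known distribution of types, whereas we have no prior over the experts' beliefs. Our proofs also use single-linkage clustering, whose stability was studied by Carlsson and M\'emoli \cite{cm}, and the soft maximum familiar from prediction with expert advice \cite{cbl}.

\section{Preliminaries}
There are $m\ge2$ experts. We write $\Delta_n$ for the simplex of distributions on $n\ge2$ outcomes, and identify outcome $j$ with the vertex $\mathbf 1_j$. Norms are Euclidean unless marked otherwise.

\paragraph{Forecasts} Beliefs and reports lie in a subset $X$ of a Euclidean space. Each $b\in X$ specifies a distribution of the data $y$ seen by the principal, with expectation $\EE_b$. In our two main models, $y=(y_1,\dots,y_T)$ is a sequence of outcomes.
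\begin{itemize}
\item With \emph{repeated observations}, $X=\Delta_n$ and the $y_t$ are independent draws from $b$.
\item With \emph{independent questions}, $X=(\Delta_n)^T\subset\RR^{nT}$ and the $y_t$ are independent, with $y_t$ drawn from $b_t$.
\end{itemize}
When $T=1$, both are the model of \cite{nr}.

\paragraph{Contract functions} A contract function $\Pi$ gives expert $i$ a reward $\Pi_i(Q;y)\in\RR$, where $Q=(q_1,\dots,q_m)\in X^m$ is the profile of reports. We put
\[U_i(Q;b)=\EE_b\,\Pi_i(Q;y),\qquad U_C(Q;b)=\sum_{i\in C}U_i(Q;b).\]
We call $\Pi$ \emph{strictly proper} if, for all $i$ and $b$ and all reports of the other experts, $q_i=b$ is the only maximizer of $U_i(Q;b)$.

\paragraph{Collusion} A \emph{deviation} $(C,P,Q)$ consists of a nonempty coalition $C\subseteq[m]$ and profiles $P,Q$ that agree outside $C$. Member $i$ believes $p_i$ and reports $q_i$. The deviation's \emph{size} is $\norm{P-Q}=\max_i\norm{p_i-q_i}$, and the \emph{objection} to it is
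\[\obj(C,P,Q)=\max_{k\in C}\big[U_C(P;p_k)-U_C(Q;p_k)\big].\]
This is the largest loss that any member expects the coalition to suffer. Following \cite{nr}, the deviation is an \emph{expected arbitrage} if all of the bracketed quantities are nonpositive and one is negative. It is an \emph{arbitrage} if it lowers the coalition's total for no $y$ and raises it for some $y$. In either case $Q\ne P$ and $\obj(C,P,Q)\le0$.

\begin{remark}\label{rem:all}
Suppose that every deviation with $Q\neq P$ has a positive objection. Then $\Pi$ admits neither arbitrage nor expected arbitrage. Taking $\abs C=1$ shows that $\Pi$ is also strictly proper.
\end{remark}

Our question is therefore: \textbf{Can a contract function make some member object to every misreport?}

With $2m$ repeated observations there is a tempting first attempt. Pay every expert
\begin{equation}\label{eq:product}
-\prod_{l=1}^m\ip{y_{2l-1}-q_l}{y_{2l}-q_l},\qquad\text{whose expectation is}\quad-\prod_{l=1}^m\norm{b-q_l}^2.
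\end{equation}
Under honest reporting, each member expects the largest possible total, namely zero. But this is not strictly proper, since an expert whose belief is reported by someone else may say anything. Adding a small multiple of the quadratic score restores strictness. Unfortunately it also restores expected arbitrage, because \eqref{eq:product} charges only a second-order amount for a small compromise. The next section shows what to add instead.

\section{A Contract Function Without Expected Arbitrage}\label{sec:main}
\begin{theorem}\label{thm:main}
For every $m$ there is a $c>0$ with the following property. For every $n$, given $T\ge2m$ repeated observations, there is a contract function with rewards in $[0,1]$ such that every deviation satisfies
\[\obj(C,P,Q)\ge c\,\norm{P-Q}^{2m}.\]
In particular, it is strictly proper, arbitrage-free, and free of expected arbitrage.
\end{theorem}

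The contract function combines two ingredients. A large multiple of \eqref{eq:product} forces the coalition to keep some report close to each member's belief. A table of penalties then deters the remaining manipulations, which are small adjustments, exchanges of reports, and arbitrary lies by experts whose beliefs are duplicated. The entry $a_{ik}(Q)$ is the amount that expert $i$ loses in expectation if report $q_k$ is the true distribution. The next theorem supplies the table, and is the heart of the paper.

\begin{theorem}\label{thm:table}
For every $m$ and $\gamma\ge1$ there is a $\kappa\in(0,1]$ such that, for every $X$, there are functions $a_{ik}:X^m\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] $a_{ii}(Q)=0$ and $a_{ik}(Q)\ge\kappa\norm{q_i-q_k}^\gamma$.
\item[(b)] $\abs{a_{ik}(Q)-a_{il}(Q)}\le\norm{q_k-q_l}^\gamma$.
\item[(c)] For every deviation $(C,P,Q)$ there are a member $k\in C$ and a report $q_j$, nearest to $p_k$ among $q_1,\dots,q_m$, such that
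\[\sum_{i\in C}\big[a_{ij}(Q)-a_{ik}(P)\big]+\norm{p_k-q_j}^\gamma\ge\kappa\norm{P-Q}^\gamma.\]
\end{enumerate}
For $\gamma=2$ one may take $\kappa\ge m^{-O(m)}$.
\end{theorem}

To turn the table into rewards, we interpolate each row by a polynomial. We defer this step to Appendix~\ref{app:main}.

\begin{lemma}\label{lem:poly}
There is an $M$ depending only on $m$ such that the following holds. Let $q_1,\dots,q_m\in\RR^n$, and let $a_1,\dots,a_m$ satisfy $\abs{a_k-a_l}\le\norm{q_k-q_l}^{2m}$. Then there are a unit vector $v$ and a univariate polynomial $H$ of degree less than $2m$ such that
\[\Lambda(b)=H(\ip vb)+M\prod_{l=1}^m\norm{b-q_l}^2\]
satisfies $\Lambda(q_k)=a_k$ for all $k$, and $\Lambda(b)\ge a_j+\norm{b-q_j}^{2m}$ whenever $q_j$ is nearest to $b$. If all $q_k$ lie in $\Delta_n$ and some $a_k$ is zero, then the coefficients of $H$ are bounded in terms of $m$ alone.
\end{lemma}

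\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:table} with $\gamma=2m$. For each $Q$ and $i$, apply Lemma~\ref{lem:poly} to the numbers $a_k=a_{ik}(Q)$. Writing $H(t)=\sum_sh_st^s$, set
\[\Pi_i(Q;y)=-\sum_{s=0}^{2m-1}h_s\prod_{t=1}^s\ip v{y_t}-M\prod_{l=1}^m\ip{y_{2l-1}-q_l}{y_{2l}-q_l}.\]
Independence gives $U_i(Q;b)=-\Lambda(b)$. Given a deviation, take $k$ and $j$ from property (c). Then
\[U_C(P;p_k)-U_C(Q;p_k)\ge\sum_{i\in C}\big[a_{ij}(Q)+\norm{p_k-q_j}^{2m}-a_{ik}(P)\big]\ge\kappa\norm{P-Q}^{2m}.\]
The rewards are bounded in terms of $m$, so a positive affine transformation depending only on $m$ puts them in $[0,1]$. The last assertion is Remark~\ref{rem:all}.
\end{proof}

The observations were used only to estimate a polynomial without bias. In some familiar families, a single observation does this.

\begin{corollary}\label{cor:one}
Suppose that the principal sees one draw, either from a Poisson distribution with mean $b>0$, or from a Gaussian distribution with mean $b\in\RR^n$ and known covariance. For every $m$ there is a strictly proper contract function for reporting $b$ that admits neither arbitrage nor expected arbitrage. Its rewards are polynomials in the observation.
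\end{corollary}

\begin{proof}
In both families, the expectation of a monomial in $y$ is the same monomial in $b$ plus terms of lower degree. By induction on the degree, every polynomial in $b$ is the expectation of a polynomial in $y$. Choose $\Pi_i(Q;\cdot)$ with expectation $-\Lambda$, and argue as above.
\end{proof}

\subsection{Constructing the penalties}
Three devices go into the table. First, we measure disagreement by an \emph{ultrametric}, that is, a metric with $\rho(x,x'')\le\max\{\rho(x,x'),\rho(x',x'')\}$. If experts have suitable weights, this makes some member object to any rearrangement of the existing reports. Second, we choose the ultrametric so that inventing new reports never shrinks it. Third, we round the penalties so that small adjustments have no effect unless they cross a rounding boundary. Crossing a boundary tilts the whole table against one of the members.

The second device is the following lemma, proved in Appendix~\ref{app:main}. Let $B=m^4$ and $K_1=2B^m(1+m\ln B)$.

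\begin{lemma}\label{lem:ultra}
One can assign to every nonempty set $R\subseteq X$ of at most $m$ points an ultrametric $\rho_R$ on $R$, with
\[\norm{x-x'}/m\le\rho_R(x,x')\le B^m\norm{x-x'},\]
so that the following holds. If $S$ and $R$ are two such sets and $\pi:S\to R$ moves each point by at most $\delta$, then
\[\rho_S(x,x')\le\rho_R(\pi x,\pi x')+K_1\delta\qquad\text{for all }x,x'\in S.\]
\end{lemma}

In the rest of this section, $O(\cdot)$ and $\Omega(\cdot)$ hide positive constants that depend only on $m$ and $\gamma$. Put
\[N=(2m^2)^m,\qquad\theta=2^{-m-4},\qquad\epsilon=\frac{\theta}{2N+2},\qquad\eta=e^\theta-e^{-\theta}.\]
Since $\eta\le4\theta$, we have $\eta\sum_{i=1}^m2^i\le1/2$.

For a profile $Q$, let $\rho_Q$ be the ultrametric on the set $\{q_1,\dots,q_m\}$. Any two balls of an ultrametric are nested or disjoint, so we may fix a linear order on this set in which every ball is an interval. Let $\sigma_Q(x,x')$ be $1$, $0$ or $-1$ according as $x$ comes after, equals, or comes before $x'$. For $x\ne x'$, let
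\[\lambda_Q(x,x')=\big\lfloor(\gamma/\epsilon)\ln\rho_Q(x,x')\big\rfloor.\]
The \emph{pattern} of $Q$ records, for all $i$ and $k$, the sign $\sigma_Q(q_i,q_k)$ and (when $q_i\ne q_k$) the parity of $\lambda_Q(q_i,q_k)$.

There are at most $N$ patterns. Indeed, because balls are intervals, the $\rho_Q$-distance between two points is the largest distance between consecutive points in the interval that they span. A pattern is therefore determined by a ranking of the experts with ties, a ranking of the at most $m-1$ consecutive distances, and a parity for each of these distances. Number the patterns within $\{1,\dots,N\}$, and let $\chi(Q)$ be the number of the pattern of $Q$. Define $g_Q(x,x)=0$ and, for $x\ne x'$,
\[g_Q(x,x')=\exp\Big(\epsilon\big[\lambda_Q(x,x')+2\chi(Q)\sigma_Q(x,x')\big]\Big).\]
Our table is
\begin{equation}\label{eq:table}
a_{ik}(Q)=2^i\,g_Q(q_i,q_k)/L,
\end{equation}
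where $L$ is a large constant. We will use two facts about it repeatedly. The first is that
\begin{equation}\label{eq:close}
e^{-\theta}\rho_Q^\gamma\le g_Q\le e^{\theta-\epsilon}\rho_Q^\gamma.
\end{equation}
The second is \emph{locality}: if $\rho_Q(x,x')<\rho_Q(x,x'')$, then replacing $x$ by $x'$ in the pair $(x,x'')$ or $(x'',x)$ changes none of $\rho_Q,\sigma_Q,\lambda_Q,g_Q$. For $\rho_Q$ this is the ultrametric inequality. For $\sigma_Q$ it holds because some ball contains $x$ and $x'$ but not $x''$.

\subsection{Finding a member who objects}
\begin{proof}[Proof of Theorem~\ref{thm:table}]
Property (a) follows from \eqref{eq:close} and Lemma~\ref{lem:ultra}, once $\kappa$ is small enough in terms of $L$. For (b), if $\rho_Q(q_k,q_l)<\rho_Q(q_i,q_k)$ then $a_{ik}=a_{il}$ by locality. Otherwise both $\rho_Q(q_i,q_k)$ and $\rho_Q(q_i,q_l)$ are at most $\rho_Q(q_k,q_l)$, so both entries are $O(\norm{q_k-q_l}^\gamma)/L$. Thus (b) holds for large $L$.

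For (c), fix a deviation $(C,P,Q)$ and abbreviate $\rho=\rho_Q$. Let $\pi$ send each point of $P$ to a nearest point of $Q$, and put
\[x_i=\pi(p_i),\qquad\delta=\max_i\norm{p_i-x_i},\qquad\mu_i=\rho(x_i,q_i).\]
One can picture expert $i$ as first drifting from $p_i$ to $x_i$, and then jumping a distance $\mu_i$ to $q_i$. Experts outside $C$ have $x_i=p_i$, so $\delta$ is attained by some $k^*\in C$. For $i,k\in C$, let
\[f_{ik}=g_Q(q_i,x_k)-g_P(p_i,p_k),\qquad E_k=\sum_{i\in C}2^if_{ik}.\]
We must show, for large $L$, that $E_k+L\norm{p_k-x_k}^\gamma\ge\Omega(\norm{P-Q}^\gamma)$ for some $k\in C$.

We begin with the effect of drifting. Let $K_2=K_1/(1-e^{-\epsilon/\gamma})\ge K_1$. For every $r\ge0$ we have $(r+K_2\delta)^\gamma\le e^\epsilon r^\gamma+O(\delta^\gamma)$, so \eqref{eq:close} gives
\begin{equation}\label{eq:drift}
\rho_P(p_i,p_k)\le r+K_2\delta\quad\Longrightarrow\quad g_P(p_i,p_k)\le e^\theta r^\gamma+O(\delta^\gamma).
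\end{equation}
By Lemma~\ref{lem:ultra}, this always applies with $r=\rho(x_i,x_k)$.

Call a pair $(i,k)$ \emph{long} if $\rho_P(p_i,p_k)>K_2\delta$, and \emph{stable} if $\mu_i,\mu_k<\rho(x_i,x_k)$. For a long pair, Lemma~\ref{lem:ultra} gives $\rho(x_i,x_k)\ge e^{-\epsilon/\gamma}\rho_P(p_i,p_k)>0$, and hence $\lambda_Q(x_i,x_k)\ge\lambda_P(p_i,p_k)-1$. For a stable pair, locality lets us replace $x_i$ by $q_i$ and $x_k$ by $q_k$. Thus, for a pair that is both long and stable,
\begin{equation}\label{eq:ratio}
\begin{split}
\frac1\epsilon\ln\frac{g_Q(q_i,x_k)}{g_P(p_i,p_k)}={}&\big[\lambda_Q(q_i,q_k)-\lambda_P(p_i,p_k)\big]\\
&+2\big[\chi(Q)\sigma_Q(q_i,q_k)-\chi(P)\sigma_P(p_i,p_k)\big],
\end{split}
\end{equation}
and the first bracket is at least $-1$.

Next we consider jumps. The following claim says that around any member there is a ball that no jump enters or leaves, and that contains a member who is hurt by any jumps inside it.

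\begin{claim}\label{claim:jump}
For every $z\in C$ there are a radius $r\ge\mu_z$ and a member $k$ of $G=\{i\in C:\rho(x_i,x_z)\le r\}$ such that $\mu_i\le r$ for $i\in G$, $\mu_i<\rho(x_i,x_z)$ for $i\in C\setminus G$, and
\begin{equation}\label{eq:jump}
\sum_{i\in G}2^i\big[\rho(q_i,x_k)^\gamma-\rho(x_i,x_k)^\gamma\big]\ge r^\gamma.
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:jump}]
Let $r$ be the largest $\mu_i$ among those $i\in C$ with $\mu_i\ge\rho(x_i,x_z)$. Since $z$ is among them, $r\ge\mu_z$. Both bounds on $\mu_i$ follow from the maximality of $r$. If $r=0$, take $k=z$.

Suppose that $r>0$. For a set $A$ of reported points, let
\[\beta(A)=\sum_{i\in G:\,x_i\in A}2^i-\sum_{i\in G:\,q_i\in A}2^i\]
be the net weight that jumps out of $A$. The open balls of radius $r$ partition the reported points, and their $\beta$-values are integers that sum to zero. The expert who defines $r$ belongs to $G$ and jumps between two of these balls. Distinct sets of powers of two have distinct sums, so not all of the $\beta$-values vanish. Hence one of the balls has $\beta\ge1$.

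Whenever a ball with $\beta\ge1$ has diameter $s>0$, split it into open balls of radius $s$ and pass to one with $\beta\ge1$. This process ends at a single point $x$. Since $\beta(\{x\})\ge1$, we have $x=x_k$ for some $k\in G$. By construction, the open ball $A_s$ of radius $s$ about $x_k$ has $\beta(A_s)\ge1$ for every $0<s\le r$. All of the points $x_i,q_i$ with $i\in G$ lie within $\rho$-distance $r$ of $x_k$. The left side of \eqref{eq:jump} therefore equals $\int_0^r\beta(A_s)\,\gamma s^{\gamma-1}\,ds$, which is at least $r^\gamma$.
\end{proof}

We will choose $z$ shortly. Whatever the choice, let $r,G,k$ be as in the claim. For $i\in G$, \eqref{eq:close} and \eqref{eq:drift} give
\begin{equation}\label{eq:inner}
f_{ik}\ge\rho(q_i,x_k)^\gamma-\rho(x_i,x_k)^\gamma-\eta r^\gamma-O(\delta^\gamma).
\end{equation}
For $i\in C\setminus G$ we have $\rho(x_i,x_k)=\rho(x_i,x_z)>r$. The pair $(i,k)$ is then stable, and
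\begin{equation}\label{eq:outer}
\rho(q_i,q_k)=\rho(q_i,x_k)>r\ge\rho(q_k,q_z).
\end{equation}

\begin{claim}\label{claim:two}
There are a number $Z\ge0$ and a member $k\in C$ such that
\[E_k\ge\Omega(Z^\gamma)-O(\delta^\gamma)\qquad\text{and}\qquad E_{k^*}\ge\Omega(\norm{P-Q}^\gamma)-O(Z^\gamma+\delta^\gamma).\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:two}]
\textbf{Case 1:} $\chi(P)=\chi(Q)$. In \eqref{eq:ratio}, the second bracket vanishes. The first is even and at least $-1$, so it is nonnegative. Hence $f_{il}\ge0$ for every long stable pair $(i,l)$. Applying \eqref{eq:drift} with $r=0$ to pairs that are not long, we get $f_{il}\ge-O(\delta^\gamma)$ for every stable pair.

Let $Z=\max_{i\in C}\mu_i$, and let $z$ attain this maximum. Summing over $i$ and using \eqref{eq:jump} and \eqref{eq:inner},
\[E_k\ge r^\gamma/2-O(\delta^\gamma)\ge Z^\gamma/2-O(\delta^\gamma).\]
A pair $(i,k^*)$ that is not stable has $\rho(x_i,x_{k^*})\le Z$. So \eqref{eq:drift} gives $E_{k^*}\ge-O(Z^\gamma+\delta^\gamma)$. Since $\norm{P-Q}\le\delta+mZ$, the second inequality follows.

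\medskip
\textbf{Case 2:} $\chi(P)\ne\chi(Q)$. Let $Z=\max_{i,l\in C}\norm{p_i-p_l}$. If $\chi(Q)>\chi(P)$, let $z$ be a member whose report comes first, among the members' reports, in the order of $Q$. If $\chi(P)>\chi(Q)$, let $z$ be a member whose belief comes last, among the members' beliefs, in the order of $P$.

Call $i\in C$ \emph{far} if $\rho_P(p_i,p_k)>r+K_2\delta$. By Lemma~\ref{lem:ultra}, no element of $G$ is far, and in particular $z$ is not. So if $i$ is far, then $(i,k)$ is long and stable. Moreover, locality and \eqref{eq:outer} give
\[\sigma_P(p_i,p_k)=\sigma_P(p_i,p_z)\ne0,\qquad\sigma_Q(q_i,q_k)=\sigma_Q(q_i,q_z)\ne0.\]
If $\chi(Q)>\chi(P)$ then the latter sign is $1$, and if $\chi(P)>\chi(Q)$ then the former is $-1$. Either way, the second bracket in \eqref{eq:ratio} is at least $1$. The right side of \eqref{eq:ratio} is thus at least $1$, so $f_{ik}\ge\epsilon\,g_P(p_i,p_k)$.

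If $i\in C\setminus G$ is not far, then \eqref{eq:close}, \eqref{eq:drift} and \eqref{eq:outer} give $f_{ik}\ge-\eta r^\gamma-O(\delta^\gamma)$. Combining these bounds with \eqref{eq:jump} and \eqref{eq:inner},
\[E_k\ge r^\gamma/2+\epsilon\sum_{i\text{ far}}g_P(p_i,p_k)-O(\delta^\gamma).\]
Some $i\in C$ has $\norm{p_i-p_k}\ge Z/2$. If this $i$ is far then $g_P(p_i,p_k)\ge\Omega(Z^\gamma)$, and otherwise $Z\le O(r+\delta)$. This proves the first inequality.

For the second, note that $g_P(p_i,p_{k^*})\le O(Z^\gamma)$ for all $i\in C$. A member $i$ with $\norm{p_i-q_i}=\norm{P-Q}$ has $\norm{P-Q}\le Z+\delta+\norm{q_i-x_{k^*}}$. Therefore $g_Q(q_i,x_{k^*})\ge\Omega(\norm{P-Q}^\gamma)-O(Z^\gamma+\delta^\gamma)$. The other values of $g_Q$ are nonnegative, so the second inequality holds.
\end{proof}

By Claim~\ref{claim:two}, we can choose a constant $L_0$ to absorb the $Z^\gamma$ terms, and then $L$ to absorb the $\delta^\gamma$ terms, so that
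\[L_0E_k+\big(E_{k^*}+L\delta^\gamma\big)\ge\Omega(\norm{P-Q}^\gamma).\]
One of $E_k$ and $E_{k^*}+L\delta^\gamma$ is then at least $\Omega(\norm{P-Q}^\gamma)$. Dividing by $L$ proves (c). When $\gamma=2$, all of the constants above and their reciprocals can be bounded by a fixed polynomial in $B^m$ and $1/\epsilon$, so $\kappa\ge m^{-O(m)}$.
\end{proof}

\section{Many Independent Questions}\label{sec:many}
In a forecasting tournament, each question is resolved only once. Experts may agree on all questions but one, so the single-observation problem does not go away. Nevertheless, the same table of penalties limits the damage to a total that does not grow with the number of questions. Let
\[s(q,y)=\sum_{t=1}^T\big(1-\norm{q_t-y_t}^2\big)=2\ip qy-\norm q^2\]
be the total quadratic score of a forecast $q\in(\Delta_n)^T$. It lies in $[-T,T]$, and $\EE_b\,s(q,y)=\norm b^2-\norm{b-q}^2$.

\begin{theorem}\label{thm:many}
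For every $m$ there are $c\ge m^{-O(m)}$ and $K\le m^{O(m)}$ with the following property. For every $n$ and every number $T$ of independent questions, there is a strictly proper contract function with rewards in $[-2T,2T]$ such that every deviation satisfies
\begin{equation}\label{eq:many}
\obj(C,P,Q)\ge c\,\norm{P-Q}^2-K.
\end{equation}
In particular, a deviation from which no member expects to lose has $\norm{P-Q}^2\le K/c$. An honest expert's expected reward equals their expected quadratic score, whatever the others report.
\end{theorem}

The polynomial in \eqref{eq:product} can no longer be estimated. Instead we pay each expert roughly the score of the best forecast, less the penalty for disagreeing with it. An affine correction then makes properness exact.

\begin{proof}
Apply Theorem~\ref{thm:table} with $\gamma=2$. Put $\hat a_{ik}=a_{ik}/32$ and $r_0=C_0m/\kappa$, where $C_0\ge64$ is a large absolute constant. Hoeffding's lemma \cite{hoeffding} says that a centered random variable $W$ supported in an interval of length $w$ has $\EE\,e^W\le e^{w^2/8}$. Applied to each question, it gives $\EE_b\,e^{\ip v{y-b}}\le e^{\norm v^2/4}$, and hence
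\begin{equation}\label{eq:hoeffding}
\EE_b\exp\Big(\frac{s(q,y)-s(q',y)}8\Big)\le\exp\Big(\frac{\norm{b-q'}^2-\norm{b-q}^2}8+\frac{\norm{q-q'}^2}{64}\Big).
\end{equation}

Fix $Q$ and $i$. Let $d_k=\norm{q_k-q_i}$ and $J=\{k:d_k\ge r_0\}$. Given $\alpha\in[0,\infty)^J$, set $\alpha_i=0$ and
\[S_\alpha(y)=8\ln\sum_{k\in J\cup\{i\}}\exp\Big(\frac{s(q_k,y)-\alpha_k}8\Big),\qquad H_\alpha(b)=\EE_b\big[S_\alpha(y)-s(q_i,y)\big].\]
When $b$ is near $q_i$, the terms with $k\in J$ hardly matter. We prove the following estimate in Appendix~\ref{app:many}.

\begin{lemma}\label{lem:flat}
Let $C_0$ be sufficiently large, and let $b\in X$ satisfy $\norm{b-q_i}\le r_0/8$. Then $0\le H_\alpha(b)\le1$. The first and second derivatives of $H_\alpha$ at $b$, along any unit vector parallel to the affine hull of $X$, are at most $1$ in absolute value.
\end{lemma}

Let $\ell_\alpha$ be the first-order Taylor polynomial of $H_\alpha$ at $q_i$. It is $1$-Lipschitz on $X$, and $0\le\ell_\alpha(q_i)\le1$. Consider the box $\prod_{k\in J}[\hat a_{ik}-2d_k,\hat a_{ik}+2d_k]$. It lies in $[0,\infty)^J$, because $\hat a_{ik}\ge\kappa d_k^2/32\ge2d_k$. The continuous map $\alpha\mapsto(\hat a_{ik}-\ell_\alpha(q_k))_{k\in J}$ sends this box into itself. By Brouwer's theorem there is an $\alpha$ with
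\begin{equation}\label{eq:fixed}
\alpha_k+\ell_\alpha(q_k)=\hat a_{ik}\qquad\text{for all }k\in J.
\end{equation}
Fix such an $\alpha$ and define
\[\Pi_i(Q;y)=S_\alpha(y)-\ell_\alpha(y).\]
If $J$ is empty, this is just $s(q_i,y)$. Otherwise $2T\ge r_0^2$, and so $\abs{\Pi_i}\le T+8\ln m+1+\sqrt{2T}\le2T$.

We study the expected loss
\[\Lambda_i(Q;b)=\norm b^2-U_i(Q;b)=\norm{b-q_i}^2-H_\alpha(b)+\ell_\alpha(b).\]
It vanishes at $b=q_i$, which proves the assertion about honest experts. For $k\in J$, the bound $S_\alpha\ge s(q_k,\cdot)-\alpha_k$ and \eqref{eq:fixed} give $\Lambda_i(Q;q_k)\le\hat a_{ik}$. For $k\notin J$, we have $\Lambda_i(Q;q_k)\le d_k^2+1+d_k$. Thus for every $k$,
\begin{equation}\label{eq:upper}
\Lambda_i(Q;q_k)\le\hat a_{ik}(Q)+3r_0^2.
\end{equation}

For a lower bound, fix any $b\in X$ and put $D_k=\norm{b-q_k}^2$. Let $l$ minimize $D_l$ over $J\cup\{i\}$, so that $\norm{q_k-q_l}^2\le4D_k$ for all $k\in J\cup\{i\}$. Applying Jensen's inequality and \eqref{eq:hoeffding} to $S_\alpha-s(q_l,\cdot)$ gives
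\[\EE_b\,S_\alpha\le\norm b^2-\min_{k\in J\cup\{i\}}\big(D_k/2+\alpha_k\big)+8\ln m.\]
For these $k$ we also have $\alpha_k+\ell_\alpha(b)\ge\hat a_{ik}-\sqrt{D_k}\ge\hat a_{ik}-D_k/4-1$. Therefore
\begin{equation}\label{eq:lower}
\Lambda_i(Q;b)\ge\min_{k\in[m]}\big(D_k/4+\hat a_{ik}(Q)\big)-8\ln m-1.
\end{equation}

Strict properness amounts to $\Lambda_i(Q;b)>0$ for all $b\ne q_i$. If $\norm{b-q_i}\le r_0/8$, then Taylor's theorem and Lemma~\ref{lem:flat} give $\Lambda_i(Q;b)\ge\norm{b-q_i}^2/2$. Otherwise we use \eqref{eq:lower}, since by property (a) every $k$ satisfies
\[D_k/4+\hat a_{ik}\ge\frac\kappa{32}(D_k+d_k^2)\ge\frac\kappa{64}\norm{b-q_i}^2\ge\frac{\kappa r_0^2}{4096}>8\ln m+1.\]

Finally, suppose that $q_j$ is a report nearest to $b$. By property (b), $\abs{\hat a_{ik}-\hat a_{ij}}\le\norm{q_k-q_j}^2/32\le D_k/8$ for every $k$. The minimum in \eqref{eq:lower} is therefore at least $\hat a_{ij}(Q)+D_j/8$. Given a deviation, take $k$ and $j$ from property (c), use this bound with $b=p_k$, and apply \eqref{eq:upper} to $P$. We obtain
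\[\obj(C,P,Q)\ge\sum_{i\in C}\big[\Lambda_i(Q;p_k)-\Lambda_i(P;p_k)\big]\ge\frac\kappa{32}\norm{P-Q}^2-m(3r_0^2+8\ln m+1).\qedhere\]
\end{proof}

The usual way to run a tournament is to score every question by the same rule and add the results. Repeating the examples of the introduction shows that this invites large and profitable misreports, both under the quadratic score and under the contract functions of \cite{nr}. No other choice of rule makes members object to all large misreports.

\begin{theorem}\label{thm:separate}
Let $\Pi^0$ be any contract function for one question, not necessarily proper or continuous. Pay the experts the sum of their $\Pi^0$-rewards over $T$ independent questions. Then there is a deviation with $\abs C=2$,
\[\obj(C,P,Q)\le0,\qquad\text{and}\qquad\norm{P-Q}^2\ge T/16-O(1),\]
where the last term depends only on $\Pi^0$.
\end{theorem}

\begin{proof}
Let $C=\{1,2\}$, and fix one report for all other experts to use on every question. Restrict the members' forecasts to two outcomes, so that a forecast on one question is a number in $[0,1]$. For a pair of reports $p\in[0,1]^2$, let $A_p(b)$ be the members' expected total on one question under the belief $b$. This is an affine function of $b$.

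A \emph{move} is a pair $(p,q)$ with $\norm{p-q}_\infty\ge1/4$. Its \emph{gain} is the vector $\big(A_q(p_k)-A_p(p_k)\big)_{k=1,2}$. It suffices to find a nonempty finite list of moves whose gains have a nonnegative sum. We can then repeat the list on all but $O(1)$ questions and report honestly on the rest. Each move adds at least $1/8$ to the sum of the two members' squared errors, which gives the stated bound.

If the convex hull of the gains meets the open positive quadrant, then a rational convex combination provides such a list. Otherwise, the separating hyperplane theorem gives $w\in\Delta_2$ whose inner product with every gain is nonpositive. That is, $A_q(\ip wp)\le A_p(\ip wp)$ for every move. Choose $v\perp w$ with $\norm v_\infty=1/3$. For $t\in I=(1/3,5/12)$, put $F_t=A_{(t,t)}$ and $\tilde F_t=A_{(t,t)+v}$. For all $t,t'\in I$, the points $(t,t)$ and $(t',t')+v$ form a move in either order, so
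\[\tilde F_{t'}(t)\le F_t(t)\qquad\text{and}\qquad F_{t'}(t)\le\tilde F_t(t).\]
Taking $t'=t$ gives $F_t(t)=\tilde F_t(t)$. As a function of $t\in I$, this common value is the upper envelope of each of the two families of affine functions. It is therefore convex, and both $F_t$ and $\tilde F_t$ support it at $t$. At a point where it is differentiable we must have $F_t=\tilde F_t$, which yields a move with gain zero.
\end{proof}

\begin{remark}
The constant $c$ in Theorem~\ref{thm:many} must be exponentially small in $m$. Take outcome sequences $y,y'$ that differ on every question, and consider the $2^m$ profiles in which each expert is certain of $y$ or of $y'$. Suppose that $2cT>K$. By \eqref{eq:many}, moving from any of these profiles to another lowers the total reward of all $m$ experts by at least $2cT-K$, either at $y$ or at $y'$. The reverse move must do so at the other sequence. The $2^m$ totals at $y$ are thus separated by $2cT-K$, and they lie in an interval of length $4mT$. Letting $T\to\infty$ gives $c\le2m/(2^m-1)$.
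\end{remark}

\section{Future Directions in Expected Arbitrage}
Theorem~\ref{thm:main} shows that finitely many observations suffice to make strict properness compatible with freedom from expected arbitrage. It is then natural to ask how many are needed.

\begin{question}
What is the least number of i.i.d.\ observations for which $m$ experts can be given a strictly proper contract function that is free of expected arbitrage? Is it bounded independently of $m$?
\end{question}

The original question of Neyman and Roughgarden is whether this number is always $1$. We also do not know whether the rewards in Theorem~\ref{thm:main} can be made continuous in the reports, or whether the distortion bound $K/c$ in Theorem~\ref{thm:many} can be made polynomial in $m$. Finally, we have followed \cite{nr} in considering deterministic misreports that are judged by the coalition's total reward. Coalitions that randomize their reports, or whose members bet with one another, call for a separate analysis.

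\appendix
\section{Proofs Deferred from Section~\ref{sec:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Here $O(1)$ depends only on $m$. There is a unit vector $v$ such that
\[\norm{q_k-q_l}\le O(1)\,\abs{\ip v{q_k-q_l}}\qquad\text{for all }k,l.\]
This is trivial if all of the points coincide. Otherwise their differences span a space of dimension less than $m$. For a large enough constant, a uniformly random unit vector in this space violates each inequality with probability less than $m^{-2}$, so some $v$ violates none.

Put $t_k=\ip v{q_k}$, so that $\abs{a_k-a_l}\le O(1)\abs{t_k-t_l}^{2m}$. Fix a smooth function $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Between consecutive distinct nodes $t_k<t_l$, define
\[\varphi(t)=a_k+(a_l-a_k)\,\psi\Big(\frac{t-t_k}{t_l-t_k}\Big).\]
Set $\varphi(t_k)=a_k$ at every node, and extend $\varphi$ by constants beyond the extreme nodes. Then $\varphi$ is smooth, it equals $a_j$ near $t_j$, and $\abs{\varphi^{(2m)}}\le O(1)$. By Taylor's theorem, $\abs{\varphi(t)-a_j}\le O(1)\abs{t-t_j}^{2m}$ for all $t$ and $j$.

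Let $H$ be the Hermite interpolant of $\varphi$ at the $2m$ nodes $t_1,t_1,\dots,t_m,t_m$, counted with multiplicity. The remainder formula for Hermite interpolation gives
\[\abs{H(t)-\varphi(t)}\le\frac{\sup\abs{\varphi^{(2m)}}}{(2m)!}\prod_{l=1}^m(t-t_l)^2.\]
In particular, $H(t_k)=a_k$ and so $\Lambda(q_k)=a_k$. Now let $t=\ip vb$ and $W=\prod_l\norm{b-q_l}^2$, and suppose that $q_j$ is nearest to $b$. Then $\prod_l(t-t_l)^2\le W$ and $\abs{t-t_j}^{2m}\le\norm{b-q_j}^{2m}\le W$. Hence $\abs{H(t)-a_j}\le(M-1)W$ for a suitable $M$, and
\[\Lambda(b)\ge a_j+W\ge a_j+\norm{b-q_j}^{2m}.\]

Under the additional hypotheses, the nodes lie in $[-1,1]$ and $\abs{\varphi^{(s)}}\le O(1)$ for all $0\le s\le2m$. The $s$-th coefficient in the Newton form of $H$ is a divided difference of $\varphi$, and so has absolute value at most $\sup\abs{\varphi^{(s)}}/s!$. Expanding the Newton form shows that the ordinary coefficients of $H$ are $O(1)$.
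\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ultra}]
Let $u_R(x,x')$ be the single-linkage distance: the minimum, over chains of points of $R$ from $x$ to $x'$, of the length of the longest step. This is an ultrametric, and $\norm{x-x'}/m\le u_R(x,x')\le\norm{x-x'}$.

New points can shorten $u_R$ by serving as stepping stones. We compensate by counting the points that are visible at each scale. For $t>0$, let
\[V_R(t)=\max\sum_{j\ge2}\min\big\{1,\ \dist(w_j,\{w_1,\dots,w_{j-1}\})/t\big\},\]
where the maximum is over finite sequences $w_1,w_2,\dots$ in $R$. Repeated points contribute nothing and may be deleted. So $0\le V_R\le m-1$, and $V_R$ is nonincreasing in $t$. Define $\rho_R(x,x)=0$ and, for $x\ne x'$,
\[\rho_R(x,x')=\sup\big\{tB^{V_R(t)}:0<t\le u_R(x,x')\big\}.\]
This is a positive nondecreasing function of $u_R(x,x')$, so $\rho_R$ is an ultrametric. It lies between $u_R$ and $B^mu_R$, which gives the stated bounds. Let $S'=\pi(S)\subseteq R$. We compare $S$ with $S'$, and then $S'$ with $R$.

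\medskip
\textbf{Step 1:} $\rho_S(x,x')\le\rho_{S'}(\pi x,\pi x')+K_1\delta$. Fix $0<t\le u_S(x,x')$. If $t\le2\delta$ then $tB^{V_S(t)}\le K_1\delta$, so assume that $t>2\delta$. A chain in $S'$ lifts to a chain in $S$ whose steps are longer by at most $2\delta$. Hence $t-2\delta\le u_{S'}(\pi x,\pi x')$. Applying $\pi$ to an optimal sequence in $S$ without repetitions gives
\[V_{S'}(t-2\delta)\ge V_{S'}(t)\ge V_S(t)-2m\delta/t.\]
Therefore
\[\rho_{S'}(\pi x,\pi x')\ge tB^{V_S(t)}\Big(1-\frac{2\delta}t\Big)B^{-2m\delta/t}\ge tB^{V_S(t)}\Big(1-\frac{2\delta(1+m\ln B)}t\Big).\]
The right side is at least $tB^{V_S(t)}-K_1\delta$. Now take the supremum over $t$.

\medskip
\textbf{Step 2:} $\rho_{S'}(x,x')\le\rho_R(x,x')$ for $x,x'\in S'$. Let $h=\max_{w\in R}\dist(w,S')$. Moving each point of a chain in $R$ to a nearest point of $S'$ shows that $u_R(x,x')\ge u_{S'}(x,x')-2h$. We also have $u_R(x,x')\ge\norm{x-x'}/m\ge u_{S'}(x,x')/m$. Given $0<t\le u_{S'}(x,x')$, put
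\[\xi=\min\{1,h/t\},\qquad t'=t\max\{1-2\xi,\ 1/m\}.\]
Then $0<t'\le u_R(x,x')$. Appending a point at distance $h$ from $S'$ to an optimal sequence in $S'$ gives $V_R(t')\ge V_R(t)\ge V_{S'}(t)+\xi$. It remains to check that $t'B^\xi\ge t$. If $\xi\le1/4$, this holds because $1-2\xi\ge16^{-\xi}\ge B^{-\xi}$. If $\xi\ge1/4$, it holds because $B^\xi\ge m$. Thus $\rho_R(x,x')\ge tB^{V_{S'}(t)}$, and taking the supremum over $t$ completes the proof.
\end{proof}

\section{Proof Deferred from Section~\ref{sec:many}}\label{app:many}
\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Extend $s(q,y)=2\ip qy-\norm q^2$ to all $y\in\RR^{nT}$. For $k\in J$, let $v_k=q_k-q_i$ and
\[\omega_k(y)=\exp\Big(\frac{s(q_k,y)-s(q_i,y)-\alpha_k}8\Big).\]
Then $H_\alpha(b)=\EE_b\,h(y)$, where $h=8\ln(1+\sum_{k\in J}\omega_k)$. Since $\norm{b-q_i}\le d_k/8$,
\[\norm{b-q_i}^2-\norm{b-q_k}^2=2\ip{b-q_i}{v_k}-d_k^2\le-\tfrac34d_k^2.\]
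By \eqref{eq:hoeffding} and $\alpha_k\ge0$, we get $\EE_b\,\omega_k\le e^{-d_k^2/16}$. In particular,
\[0\le H_\alpha(b)\le8\sum_{k\in J}e^{-d_k^2/16}.\]

Let $\tau_k=\omega_k/(1+\sum_l\omega_l)\le\min\{1,\omega_k\}$. For coordinates $a,a'$ of $\RR^{nT}$, differentiation gives
\begin{align*}
\abs{\partial_ah}&=2\,\Big\lvert\sum_k\tau_kv_{ka}\Big\rvert\le2\sum_k\omega_k\abs{v_{ka}},\\
\abs{\partial_a\partial_{a'}h}&=\frac12\,\Big\lvert\sum_k\tau_kv_{ka}v_{ka'}-\sum_{k,l}\tau_k\tau_lv_{ka}v_{la'}\Big\rvert\le\sum_{k,l}\sqrt{\omega_k\omega_l}\,\abs{v_{ka}}\abs{v_{la'}}.
\end{align*}

Let $w=(w_{tj})$ be a unit vector parallel to the affine hull of $X$, so that $\sum_jw_{tj}=0$ for every $t$. The function $H_\alpha$ is affine in each block $b_t$. Its first derivative along $w$ is therefore
\[\sum_{t,j}w_{tj}\,\EE_b\,h(y\text{ with }y_t\text{ replaced by }\mathbf 1_j).\]
Because $\sum_jw_{tj}=0$, we may subtract from each term the value of $h$ with $y_t$ replaced by $0$. The resulting difference is the average of $\partial_{tj}h$ as block $t$ runs over the segment from $0$ to $\mathbf 1_j$. In the same way, the second derivative is a sum over $t\ne t'$ and $j,j'$ of $w_{tj}w_{t'j'}$ times the expected average of $\partial_{tj}\partial_{t'j'}h$, as blocks $t$ and $t'$ run over two such segments.

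Since $\abs{v_{ka}}\le1$, replacing one block of $y$ by a point of such a segment changes $\ln\omega_k$ by at most $1/2$. Replacing one or two blocks thus multiplies $\omega_k$ by at most $3$. By the Cauchy--Schwarz inequality, $\sum_a\abs{w_a}\abs{v_{ka}}\le d_k$ and $\EE_b\sqrt{\omega_k\omega_l}\le e^{-(d_k^2+d_l^2)/32}$. The two derivatives are therefore bounded in absolute value by
\[6\sum_{k\in J}d_ke^{-d_k^2/16}\qquad\text{and}\qquad3\Big(\sum_{k\in J}d_ke^{-d_k^2/32}\Big)^2,\]
respectively. As $\abs J\le m$ and $d_k\ge C_0m$, all three bounds are at most $1$ when the absolute constant $C_0$ is large enough.
\end{proof}
\end{document}
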